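# Minimax Regret for Online Zeroth- and First-Order Bilevel Optimization with Adversarial Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic online bilevel optimization (OBO), the leader's loss depends on the minimizer of a changing inner problem that is seen only through samples. Known guarantees with one sample per round concern stationarity, and they need the derivatives of both objectives to vary slowly. We show that for convex losses only the inner minimizer needs to vary slowly, and we determine the minimax regret. With one sample and five gradients per round, the dimension-free minimax dynamic regret is

$$\tilde\Theta\big(\sqrt{T(1+P_T)}+T^{2/3}H_T^{1/3}\big).$$

Here $P_T$ and $H_T$ are the path lengths of the comparator and of the inner solution map. Our algorithm knows neither. We also give a zeroth-order bound that is optimal in high dimension, and bounds for strongly convex and nonconvex losses with optimal dependence on $H_T$. The main tool is an online linear learner that keeps square-root regret while paying for its own movement at every time scale.

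## 1 Introduction

In bilevel optimization (BO), a leader chooses $x$, a follower responds by minimizing an inner objective, and the leader's loss depends on that response. Online bilevel optimization (OBO) [2, 3] lets both objectives change. In round $t$ the leader plays $x_t\in\mathcal X\subset\mathbb R^{d_1}$ and pays $F_t(x_t)$, where

$$F_t(x)=f_t(x,y_t^*(x)),\qquad y_t^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g_t(x,y).\tag{OBO}$$

Nazari et al. [1] argued that regret should be measured on the losses actually incurred, since window averages can hide rapid changes. Their method SOGD uses one sample per round and bounds a local (stationarity) regret by $O(T^{1/3}(1+V_T)+T^{2/3}\Psi_T)$. Here $V_T$ is the variation of $F_t$, and $\Psi_T$ sums the squared changes of $y_t^*$, $\nabla f_t$, $\nabla_yg_t$ and the second derivatives of $g_t$. This bound is sublinear only if $\Psi_T=o(T^{1/3})$, so rapid change is still excluded. They also leave the convex case open.

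Single-level online convex optimization has regret $O(\sqrt T)$ however the losses change. We ask when stochastic OBO has the same guarantee, and what is lost otherwise.

**Our Contributions.**

- **Optimal regret with adversarial objectives.** Theorem 2.6 gives dynamic regret $\tilde O(\sqrt{T(1+P_T)}+T^{2/3}H_T^{1/3})$. The outer objectives and the inner Hessians may change arbitrarily in every round. If the unknown map $y_t^*$ is fixed, this is the single-level rate.
- **Function values with one sample per round.** Theorem 3.1 needs thirteen values per round and loses at most a factor $\sqrt{d_1+d_2}$. The zeroth-order method of [1] uses batches that grow like $T^{2/3}$, and its bound contains $(d_1+d_2)^{3/2}$.
- **Matching lower bounds.** Theorem 4.1 shows that both terms are necessary. The term in $H_T$ is needed even when $F_t$ never changes.
- **Strongly convex and nonconvex losses.** Theorem 2.7 covers these cases, again with no assumption on the variation of derivatives.

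| Method | Feedback per round | Regret | Bound, up to logarithms |
|---|---|---|---|
| OAGD [2] | exact gradients and Hessians, inner loop | convex, static | $\sqrt T+H_T+H_{2,T}$ |
| SOGD [1] | one sample, gradients and Hessian-vector products | local | $T^{1/3}(1+V_T)+T^{2/3}\Psi_T$ |
| **Theorem 2.6** | one sample, 5 gradients | convex, dynamic | $\sqrt{T(1+P_T)}+T^{2/3}H_T^{1/3}$ |
| **Theorem 3.1** | one sample, 13 values | convex, dynamic | $\sqrt{(d_1+d_2)T(1+P_T)}+T^{2/3}(d_2H_T)^{1/3}$ |

*Table 1: Guarantees without window smoothing. The measures $H_T$, $H_{2,T}$ and $V_T$ are defined in (6).*

## 2 Stochastic OBO with First-Order Oracles

**Notation.** Norms are Euclidean or operator norms. $\Pi$ is the projection onto $\mathcal X$, and $\mathrm{clip}(w;R)$ is the projection of $w$ onto the centered ball of radius $R$. $\mathrm{Path}(u)$ is the sum of the distances between consecutive terms of a sequence $u$. We take $T\ge2$ and $\Lambda=\lceil\log_2T\rceil$. The letter $C$ denotes constants that depend only on the constants in the assumptions. $\tilde O$ hides these and powers of $\Lambda$, but never a dimension.

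**Setting.** The set $\mathcal X$ is closed and convex, and $\mathcal X^+$ is the set of points at distance less than $1$ from it. An adversary fixes in advance functions $f_t=\mathbb Ef_t(\cdot;\xi_t)$ and $g_t=\mathbb Eg_t(\cdot;\zeta_t)$ on $\mathcal X^+\times\mathbb R^{d_2}$. The samples $(\xi_t,\zeta_t)$ are independent across rounds, and sample derivatives are unbiased. After playing $x_t$, the learner queries the two sampled functions at a few points. Earlier samples cannot be queried again.

For a fixed sequence $u_1,\dots,u_T\in\mathcal X$, let $P_T=\mathrm{Path}(u)$ and

$$\mathrm{Reg}_T(u)=\mathbb E\sum_{t=1}^T\big(F_t(x_t)-F_t(u_t)\big).$$

A constant sequence gives the static regret. For nonconvex losses we use the bilevel local regret

$$\text{BL-Reg}_T=\mathbb E\sum_{t=1}^T\Big\|2L\Big(x_t-\Pi\big[x_t-\tfrac1{2L}\nabla F_t(x_t)\big]\Big)\Big\|^2,$$

where $L\ge1$ is a common Lipschitz constant of the $\nabla F_t$ (Appendix B).

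Our method, multiscale bilevel descent (MSBD), works in epochs $n=0,1,\dots$ of $m$ rounds each. In this section $m=O(\log^3T)$. It holds three variables $x^n,y^n,v^n$ fixed during an epoch. We write $\hat\nabla$ for the gradient estimate. Here it is simply the sample gradient, and Section 3 replaces it by finite differences.

**The linear system.** Let $\mathcal L_t(x,y,v)=f_t(x,y)+\langle\nabla_yg_t(x,y),v\rangle$, and let $J_t$ be the Jacobian of $y_t^*$. Differentiating $\mathcal L_t(x,y_t^*(x),v)=F_t(x)$ gives, for every $v$,

$$\nabla F_t(x)=\nabla_x\mathcal L_t+J_t(x)^\top\nabla_y\mathcal L_t\qquad\text{at }(x,y_t^*(x),v).\tag{1}$$

As in [1, 9], we move $x$ along $-\nabla_x\mathcal L_t$ and $v$ along $-\nabla_y\mathcal L_t$. Earlier analyses show that $\nabla_y\mathcal L_t$ is small, which fails when $f_t$ jumps. We use instead that it is an increment of the bounded sequence $v^n$, so its contribution can be summed by parts. To avoid Hessians we differentiate

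$$\hat{\mathcal L}_t(x,y,v)=f_t(x,y;\xi_t)+\rho^{-1}\big(g_t(x,y+\rho v;\zeta_t)-g_t(x,y;\zeta_t)\big).$$

**The inner variable.** For each level $j=0,\dots,\Lambda$, split the epochs into consecutive blocks of length $2^j$. The *anchor* $a_j(n)$ is the average of the decisions in the level-$j$ block two before the one containing $n$. It is $0$ if there is no such block.

At the first epoch $n$ of a level-$j$ block, put $a=a_j(n+2^j)$ and $a'=a_{j+1}(n+2^j)$. Both depend only on earlier epochs. Start $K$ pairs $(y,y')=(0,0)$. One step of a pair uses the same sample twice:

$$y\leftarrow y-\beta_j\hat\nabla_yg_t(a,y;\zeta_t),\qquad y'\leftarrow y'-\beta_j\hat\nabla_yg_t(a',y';\zeta_t).\tag{2}$$

An epoch has $m=(\Lambda+1)KB$ rounds, and a fixed schedule gives $B$ of them to each pair.

At the end of a block, let $Y_j$ be the median of the $K$ vectors $y$, and let $\Delta_j$ be the median of the $K$ vectors $y-y'$. The *median* is the vector among the $K$ that is the center of the smallest ball containing more than half of them. Set $y^0=y^1=0$. For $n\ge2$, use the latest completed blocks to form

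$$y^n=Y_0+\sum_{j\ge1:\ 2^{j+1}\le n}\mathrm{clip}\big(Y_j+\Delta_{j-1}-Y_{j-1};\,R_j\big).\tag{3}$$

**The outer variable.** We will show that the leader's motion adds to the error of (3) at most a constant times

$$M_n=\sum_{i=1}^n\frac{\|x^n-x^{n-i}\|}{i^{3/2}}.\tag{4}$$

Gradient descent with step $\alpha$ ensures only $M_n=O(\sqrt\alpha)$. The resulting regret bound is $1/\alpha+T\sqrt\alpha$, which is at best of order $T^{2/3}$. We therefore use a different update. Let $\Phi(S)=T^{-1}\cosh\|S\|$ and $S_j^0=0$. Given loss vectors $c^n$, and with $0/0=0$, set

$$\begin{aligned}\tilde x^n&=\sum_{j=0}^\Lambda\nabla\Phi(S_j^n),& x^n&=\Pi[\tilde x^n],\\ \tilde c^n&=c^n+\frac{\tilde x^n-x^n}{\|\tilde x^n-x^n\|},\quad& S_j^{n+1}&=(1-2^{-j})S_j^n-\theta2^{-j/2}\tilde c^n.\end{aligned}\tag{5}$$

**Lemma 2.1.** *Suppose $0\in\mathcal X$ and $\mathcal X$ has diameter at most $D$. Let $r=\ln(2T(7+DT))$ and $\theta=1/(24r(1+\ln T))$. For all $N\le T$, all vectors $\|c^n\|\le1$ and all $u^n\in\mathcal X$, the update (5) satisfies*

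$$\sum_{n<N}\langle c^n,x^n-u^n\rangle+\sum_{n<N}M_n\le\frac7\theta+\frac{3r}\theta\sqrt{ND(D+\mathrm{Path}(u))}.$$

The proof is in Appendix C.3. The lemma says that whenever the learner moves much faster than a random walk, it earns enough negative regret to pay for the movement.

> **Algorithm 1: MSBD.** Start with $x^0=0$ and $v^0=0$. For $n=0,1,\dots$:
>
> **S1.** Form $y^n$ by (3).
>
> **S2.** In each round $t$ of the epoch, play $x_t=x^n$, advance the scheduled pair by (2), and evaluate $(\hat\nabla_x,\hat\nabla_y)\hat{\mathcal L}_t(x^n,y^n,v^n)$. Let $(\hat d_x^n,\hat d_y^n)$ be the average of these $m$ evaluations.
>
> **S3.** Set $v^{n+1}=\mathrm{clip}(v^n-\gamma\hat d_y^n;R)$ and $d^n=\mathrm{clip}(\hat d_x^n;G)$. Compute $x^{n+1}$ by (5) with $c^n=d^n/G$.

Each round uses one gradient of $f_t(\cdot;\xi_t)$ and four of $g_t(\cdot;\zeta_t)$. The algorithm stores $O(\log^2T)$ vectors.

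**Assumption 2.2.** Each $g_t(x,\cdot)$ is $\mu$-strongly convex.

**Assumption 2.3.** For some $\ell\ge1$ and all samples, the maps $f_t(\cdot;\xi)$, $\nabla f_t(\cdot;\xi)$, $\nabla g_t(\cdot;\zeta)$ and $\nabla^2g_t(\cdot;\zeta)$ are $\ell$-Lipschitz.

**Assumption 2.4.** $\mathbb E\|\nabla_yg_t(z;\zeta_t)-\nabla_yg_t(z)\|^2\le\sigma^2$ for all $z=(x,y)$.

**Assumption 2.5.** $0\in\mathcal X$, the diameter of $\mathcal X$ is at most $D$, and $\|y_1^*(0)\|\le D$.

The first three assumptions are made in [1], and the last is the boundedness condition of [2]. With $h_t=\sup_{x\in\mathcal X}\|y_t^*(x)-y_{t-1}^*(x)\|$, the usual variation measures are

$$H_T=\sum_{t=2}^Th_t,\qquad H_{2,T}=\sum_{t=2}^Th_t^2,\qquad V_T=\sum_{t=2}^T\sup_{\mathcal X}|F_t-F_{t-1}|.\tag{6}$$

Let $C_0,C_1,C_2$ be large enough integers, chosen in this order and depending only on $\mu,\ell,\sigma,D$. Take $\theta$ from Lemma 2.1 and set

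$$\begin{gathered}K=C_0\Lambda,\quad B=C_0^2q\Lambda,\quad\beta_j=\frac{2^{-j}}{C_0q},\quad\rho=\frac1{C_0p^{3/2}T},\\ R_j=C_12^{-j/2},\quad G=C_2\sqrt{p/q},\quad\gamma=1/\ell,\quad R=2\ell/\mu.\end{gathered}\tag{7}$$

In this section $p=q=1$.

**Theorem 2.6.** *Under Assumptions 2.2–2.5, Algorithm 1 with the parameters (7) satisfies, for every fixed sequence $u_1,\dots,u_T\in\mathcal X$,*

$$\mathbb E\sum_{t=1}^T\langle\nabla F_t(x_t),x_t-u_t\rangle\le\tilde O\Big(\sqrt{T(1+P_T)}+T^{2/3}H_T^{1/3}\Big).$$

*If every $F_t$ is convex on $\mathcal X$, the same bound holds for $\mathrm{Reg}_T(u)$.*

**Theorem 2.7.** *Under the same assumptions, replace (5) by $x^{n+1}=\Pi[x^n-\alpha_nd^n]$.*

*(a) If every $F_t$ is $\mu_F$-strongly convex and $\alpha_n=2/(\mu_F(n+1))$, the static regret is $\tilde O(1+T^{1/3}H_T^{2/3})$, with constants that also depend on $\mu_F$.*

*(b) If $V_T\le V$ and $\alpha_n=G^{-1}\sqrt{(1+V)/N}$ with $N=\lfloor T/m\rfloor$, then $\text{BL-Reg}_T\le\tilde O(\sqrt{T(1+V)}+T^{1/3}H_T^{2/3})$.*

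**Remark 2.8 (What May Change).** The case $H_T=0$ includes a fixed unknown training distribution with adversarial validation losses. There $\Psi_T$ can be of order $T$, while Theorem 2.6 gives static regret $\tilde O(\sqrt T)$. In general $H_T\le\sqrt{TH_{2,T}}$, so the drift term is at most $T^{5/6}H_{2,T}^{1/6}$. It is sublinear whenever $H_{2,T}=o(T)$.

**Remark 2.9 (Local Regret).** Theorem 2.7(b) removes the derivative variations that appear in the single-loop bounds of [1, 5]. It is not uniformly stronger than [1]. It gives $\sqrt T$ rather than $T^{1/3}$ on a stationary stream, needs a bounded domain and a known $V$, and uses a fixed step in the projected gradient.

## 3 Stochastic OBO with Function Value Oracles

Now a query returns only a value of $f_t(\cdot;\xi_t)$ or $g_t(\cdot;\zeta_t)$. In round $t$, draw independent uniform sign vectors $s_t\in\{\pm1\}^{d_1}$ and $s_t'\in\{\pm1\}^{d_2}$. For all evaluations in that round, use

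$$\hat\nabla_x\phi=\frac{\phi(x+\rho s_t,y)-\phi(x,y)}\rho\,s_t,\qquad\hat\nabla_y\phi=\frac{\phi(x,y+\rho s_t')-\phi(x,y)}\rho\,s_t'.\tag{8}$$

Algorithm 1 then uses three outer values and ten inner values per round.

**Theorem 3.1.** *Use (8), and take $p=d_1+d_2$ and $q=d_2$ in (7). Then Theorems 2.6, 2.7(a) and 2.7(b) hold with the respective bounds*

$$\tilde O\Big(\sqrt{pT(1+P_T)}+T^{2/3}(qH_T)^{1/3}\Big),$$

$$\tilde O\Big(p+T^{1/3}(qH_T)^{2/3}\Big),\qquad\tilde O\Big(\sqrt{pT(1+V)}+T^{1/3}(qH_T)^{2/3}\Big).$$

**Remark 3.2 (Dimension Dependence).** No variance bound is assumed for the estimators (8), so the displayed dimension dependence is complete. The drift terms involve only the inner dimension.

## 4 Lower Bounds

Consider any randomized algorithm that makes at most $K_0$ adaptive queries per round. Put $(p_1,q)=(1,1)$ if queries return values and derivatives, and $(p_1,q)=(d_1,d_2)$ if they return only values.

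**Theorem 4.1.** *Let $\mathcal X$ be the unit ball. There are $c,C>0$, depending only on $K_0$, for which the following hold. All instances satisfy Assumptions 2.2–2.5 with absolute constants.*

*(a) Let $P\ge0$ and $d_1\ge C\log T$. There are an instance with linear $F_t$ and $H_T=0$, and a comparator with $P_T\le P$, such that*

$$\mathrm{Reg}_T(u)\ge c\min\big\{T,\sqrt{p_1T(1+P)}\big\}.$$

*(b) Let $H>0$ and $\delta=\min\{1,(qH/T)^{1/3}\}$. Suppose $d_2\ge C\log T$ and $d_1\ge C\delta^{-2}\log T$. There are two instances in which $h_t\le H/T$ for all $t$ and $F_t$ does not depend on $t$. In the first, $F_t$ is linear and the static regret is at least $c\delta T$. In the second, $F_t$ is $1$-strongly convex, and the static and local regrets are both at least $c\delta^2T$.*

**Remark 4.2 (Optimality).** Up to logarithms and the trivial bound $O(T)$, Theorems 2.6 and 2.7(a) give the dimension-free minimax rates. The convex bound of Theorem 3.1 is minimax when $d_1\ge d_2$ and the dimensions are as in (b). In those dimensions every drift term in Theorems 2.7 and 3.1 is optimal. The instances in (b) have $H_{2,T}\le H^2/T$, so the term $T^{5/6}H_{2,T}^{1/6}$ is optimal too.

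## 5 Conclusion

Convex stochastic OBO has the regret of online convex optimization plus one unavoidable term, which depends only on the drift of the follower's response. One sample and a constant number of queries per round suffice. We have not optimized logarithmic factors or condition numbers. The best dependence on drift in fixed dimension remains open, as does the optimality of the first term in Theorem 2.7(b).

## A Related Work

**OBO.** Convex regret was introduced in [2], with exact derivatives, inner loops and exact linear solves. Its static bounds measure drift only at the comparator. A distributed convex version is studied in [7], using variation measures that include gradient variation. Local regret is studied in [1, 3–6]. The optimal deterministic local regret is found in [5] with inner loops, and the single-loop variant there again depends on derivative variation. We know of no earlier minimax result for convex stochastic OBO.

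**Hypergradient estimation.** The one-step update of $v$ is from [9], and its finite-difference form appears in [1, 10]. Our summation by parts resembles error feedback [11]. The estimate (3) draws on multilevel Monte Carlo for minimizers [12, 13] and on nested variance reduction [14]. Multilevel Monte Carlo occasionally spends many samples at the current point, which our protocol does not allow. The median is the Nemirovski–Yudin device described in [15], and clipping across levels is in the spirit of Lepski's method. The proof of Theorem 2.7(b) uses the Moreau envelope argument of [27].

**Online linear optimization.** Update (5) combines discounted sums [16], radial potentials [17] and the constraint reduction of [18]. Summing learners and using the constraint to keep sums of surrogate losses small are close to ideas in [19]. Costs on consecutive decisions are treated in [20, 21], and long memory in [22]. To our knowledge, square-root regret with the cost (4) is new.

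**Lower bounds.** Theorem 4.1(a) adapts known single-level bounds [23, 24] to our assumptions. Part (b) combines a blockwise environment [25] with a hidden random direction [26].

## B Preliminary Lemmas

The implicit function theorem gives $J_t=-(\nabla^2_{yy}g_t)^{-1}\nabla^2_{yx}g_t$ at $(x,y_t^*(x))$. Each factor is bounded and Lipschitz. Hence $J_t$ and $\nabla F_t$ are bounded by $C$ and are $C$-Lipschitz; see also [8]. For $\|v\|\le R$, the $(x,y)$-gradient of $\mathcal L_t$ is bounded by $A=\ell(1+R)$ and is $A$-Lipschitz. The same holds for its sample version $\mathcal L_t(\cdot;\xi_t,\zeta_t)$.

**Lemma B.1.** *If $\sup_{\mathcal X}\|y_s^*-y_t^*\|\le h$, then for all $x,u\in\mathcal X$,*

$$\|(J_s(x)-J_t(x))(x-u)\|\le C\big(h+\sqrt h\,\|x-u\|\big).$$

*Proof.* Expand $y_s^*-y_t^*$ from $x$ to $x+\lambda(u-x)\in\mathcal X$, where $0<\lambda\le1$. This bounds the left side by $2h/\lambda+C\lambda\|x-u\|^2$. Take $\lambda=\min\{1,\sqrt h/\|x-u\|\}$, or let $\lambda\to0$ if $h=0$. ∎

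We treat both oracles together. Put $Q_x=I$ and $Q_y=I$ for gradients, and $Q_x=s_ts_t^\top$ and $Q_y=s_t's_t'^\top$ for values.

**Lemma B.2.** *The matrices $Q_x,Q_y$ have mean $I$. For fixed $w$ and integers $k\ge2$,*

$$\mathbb E\|Q_yw\|^2=q\|w\|^2,\quad\mathbb E\|Q_yw\|^k\le k!(\sqrt q\|w\|)^k,\quad\mathbb E\|Q_xw\|^k\le k!(\sqrt p\|w\|)^k.$$

*For $x\in\mathcal X$ and $\|v\|\le R$, the vectors $\hat\nabla_yg_t$, $\hat\nabla_x\hat{\mathcal L}_t$ and $\hat\nabla_y\hat{\mathcal L}_t$ are within $1/T$ of the sample versions of $Q_y\nabla_yg_t$, $Q_x\nabla_x\mathcal L_t$ and $Q_y\nabla_y\mathcal L_t$.*

*Proof.* The moment bounds follow from Khintchine's inequality $\mathbb E|\langle s,w\rangle|^k\le k^{k/2}\|w\|^k$ and from $k^{k/2}\le k!$. Next,

$$\nabla\hat{\mathcal L}_t=\nabla f_t(x,y;\xi_t)+\int_0^1\nabla^2g_t(x,y+\lambda\rho v;\zeta_t)\,(0,v)\,d\lambda.$$

This map is $A$-Lipschitz and lies within $\ell R^2\rho$ of $\nabla\mathcal L_t(\cdot;\xi_t,\zeta_t)$. By Taylor's formula and $\|Q_x\|,\|Q_y\|\le p$, all three errors are at most $C\rho p^{3/2}$. This is at most $1/T$ for large $C_0$. ∎

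**Lemma B.3.** *If $K$ independent vectors each have mean squared distance at most $\epsilon^2$ from $w$, their median is within $6\epsilon$ of $w$ with probability at least $1-e^{-K/8}$.*

*Proof.* By the inequalities of Markov and Hoeffding, with this probability more than half of the vectors are within $2\epsilon$ of $w$. The ball that defines the median then has radius at most $4\epsilon$ and contains one of them. ∎

We also use Bernstein's inequality in Hilbert space [28]. If $X_1,\dots,X_m$ are independent and centered, with $\mathbb E\|X_i\|^k\le k!\,b^k/2$ for all $k\ge2$, then

$$\Pr\Big(\Big\|\frac1m\sum_iX_i\Big\|\ge\epsilon\Big)\le2e^{-m\epsilon^2/(4b^2)}\qquad(0<\epsilon\le b).\tag{9}$$

## C Proof of the Regret Bounds

**Proof Roadmap.** Lemmas C.1 and C.2 bound the inner error by drift and movement. Lemma C.3 bounds the cost of using $d^n$ in place of the hypergradient. These three lemmas hold for any outer update. We then prove Lemma 2.1, which cancels the movement term, and combine the results.

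Write $H=H_T$ and $N=\lfloor T/m\rfloor$, and note that $m=\tilde O(q)$. All the regrets are at most $CT$. We may therefore assume

$$N\ge1,\qquad p\le T,\qquad H\le N,$$

and also $P_T\le N$ or $V\le N$ where these appear. The last incomplete epoch costs at most $Cm$, which each claimed bound absorbs. Sums over $n$ run over $0\le n<N$.

Let $t_n=nm+1$ be the first round of epoch $n$. With $h_{T+1}=0$, put

$$\bar y_n=y^*_{t_n},\qquad\bar J_n=J_{t_n},\qquad\bar h_n=\sum_{t_n<t\le t_{n+1}}h_t,\qquad\bar F_n=\frac1m\sum_{t_n\le t<t_{n+1}}F_t.$$

Then $\sum_n\bar h_n\le H$. Finally let $\mathcal D=1+N^{1/3}H^{2/3}$, so that

$$H\le\mathcal D,\qquad m\mathcal D=\tilde O\big(q+T^{1/3}(qH)^{2/3}\big).\tag{10}$$

### C.1 Bounds on the Inner Variable

**Lemma C.1.** *Consider a level-$j$ pair with anchors $a,a'$, conditionally on the past at the start of its block. Let $\bar y$ be one of the maps $y_s^*$. Let $\omega\ge1/T$ bound $\sup_{\mathcal X}\|y_t^*-\bar y\|$ for all rounds $t$ of the block. Then the final iterates satisfy*

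$$\mathbb E\|y-\bar y(a)\|^2\le C(2^{-j}+\omega^2),$$

$$\mathbb E\|y-y'-\bar y(a)+\bar y(a')\|^2\le C(2^{-j}\|a-a'\|^2+\omega^2).$$

*Proof.* Write $\beta=\beta_j$. The pair makes $S=2^jB$ steps, so $\beta S=C_0\Lambda$. For large $C_0$,

$$(1+\beta S)(1-\mu\beta)^{S-1}T^2\le C2^{-j}.\tag{11}$$

Suppose a fixed vector $w$ and a random vector $X$ satisfy

$$\langle w,\mathbb EX\rangle\ge\mu\|w\|^2-b_1\|w\|,\qquad\mathbb E\|X\|^2\le Cq(\|w\|^2+b_2^2).$$

Expand the square, apply Young's inequality, and use $q\beta=2^{-j}/C_0$. This gives

$$\mathbb E\|w-\beta X\|^2\le(1-\mu\beta)\|w\|^2+C\beta(b_1^2+2^{-j}b_2^2).\tag{12}$$

*One iterate.* Let $w_i=y-\bar y(a)$ and $w_i'=y'-\bar y(a')$ be the errors after $i$ steps. Put $z=(a,\bar y(a))$ and $z'=(a',\bar y(a'))$. Both $\|\nabla_yg_t(z)\|$ and $\|\nabla_yg_t(z')\|$ are at most $\ell\omega$. By strong convexity, Assumption 2.4 and Lemma B.2, inequality (12) applies to $w_i$ with $b_1=C\omega$ and $b_2=1+\omega$. Since $\|w_0\|\le C+H\le CT$,

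$$\mathbb E\|w_i\|^2\le C\big((1-\mu\beta)^iT^2+2^{-j}+\omega^2\big).\tag{13}$$

The same holds for $w_i'$. With (11), this proves the first claim.

*The difference.* Let $\delta_i=w_i-w_i'$ and $\varrho=\|a-a'\|\le D$. Up to an error $2/T$, the conditional mean of the difference of the two update directions is

$$\big[\nabla_yg_t(z+(0,w_i))-\nabla_yg_t(z+(0,w_i'))\big]+\big[\nabla_yg_t(z+(0,w_i'))-\nabla_yg_t(z'+(0,w_i'))\big].$$

The first bracket has inner product at least $\mu\|\delta_i\|^2$ with $\delta_i$. Because the Hessian is Lipschitz, the second bracket differs from $\nabla_yg_t(z)-\nabla_yg_t(z')$ by at most $\ell\|z-z'\|\|w_i'\|$. Its norm is thus at most $C(\omega+\varrho\|w_i'\|)$.

The two directions use the same sample and the same $Q_y$. Their difference therefore has second moment at most $Cq(\|\delta_i\|^2+\varrho^2+\omega^2)$. By (12),

$$\mathbb E\|\delta_{i+1}\|^2\le(1-\mu\beta)\mathbb E\|\delta_i\|^2+C\beta\big(\omega^2+2^{-j}\varrho^2+\varrho^2\,\mathbb E\|w_i'\|^2\big).$$

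Unroll this recursion, using $\|\delta_0\|\le C\varrho$ and (13):

$$\mathbb E\|\delta_S\|^2\le C(\omega^2+2^{-j}\varrho^2)+C\varrho^2(1+\beta S)(1-\mu\beta)^{S-1}T^2.$$

Now apply (11). ∎

Let $e_n=\min\{1,\|y^n-\bar y_n(x^n)\|\}$. Let $M_n(\tau)$ be the sum (4) restricted to $i\le\tau$.

**Lemma C.2.** *There are deterministic numbers $\varepsilon_n$ with $\sum_n\varepsilon_n^2\le C\Lambda^2\mathcal D$ such that, with probability at least $1-1/T$, for all $n$ and all integers $\tau\ge0$,*

$$e_n\le C\big(\varepsilon_n+(1+\tau)^{-1/2}+M_n(2\tau)\big).$$

*In particular, $e_n\le C(\varepsilon_n+M_n)$ on this event.*

*Proof.* Fix $n$ and a level $j$ with $2^{j+1}\le n$, and write $a_j=a_j(n)$. The latest completed level-$j$ block used the anchors $a_j$ and $a_{j+1}$, because both are constant on the level-$j$ block containing $n$. It lies within the last $2^{j+1}$ epochs. So Lemma C.1 applies with $\bar y=\bar y_n$ and

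$$\omega_j=\frac1T+\sum_{i=1}^{2^{j+1}}\bar h_{n-i}.$$

Define $E_j=Y_j-\bar y_n(a_j)$ and $E_j'=\Delta_j-\bar y_n(a_j)+\bar y_n(a_{j+1})$. The $K$ pairs use disjoint rounds, so they are independent given the past at the start of their block. By Lemma B.3 and a union bound, with probability at least $1-1/T$ we have, for all such $n$ and $j$,

$$\|E_j\|\le C(2^{-j/2}+\omega_j),\qquad\|E_j'\|\le C(2^{-j/2}\|a_j-a_{j+1}\|+\omega_j).$$

Work on this event.

*Combining levels.* The $j$th vector clipped in (3) equals $E_j+E_{j-1}'-E_{j-1}$. Choose $C_1$ so that its norm is at most $R_j+C\omega_j$. Clipping then changes it by at most $C\omega_j$.

Take $k\ge0$ with $2^{k+1}\le n$. The unclipped terms with $j\le k$ telescope, and the clipped terms with $j>k$ have total norm at most $C2^{-k/2}$. Hence

$$\|y^n-\bar y_n(a_0)\|\le\|E_k\|+\sum_{j<k}\|E_j'\|+C\Lambda\omega_k+C2^{-k/2}.$$

Since $\bar y_n$ is $C$-Lipschitz, it follows that

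$$e_n\le C\Big(2^{-k/2}+\Lambda\omega_k+\sum_{j\le k}2^{-j/2}\|x^n-a_j\|\Big).$$

The anchor $a_j$ averages $2^j$ decisions $x^{n-i}$ with $2^j<i<3\cdot2^j$. So the last sum is at most $CM_n(3\cdot2^k)$. For $2\le\tau\le n$, choose $k$ with $2^{k+1}\le\tau<2^{k+2}$. As $\Lambda/T\le C/\sqrt T$, we obtain

$$e_n\le C\Big((1+\tau)^{-1/2}+\Lambda\sum_{i=1}^\tau\bar h_{n-i}+M_n(2\tau)\Big).\tag{14}$$

This also holds for $\tau\le\min\{1,n\}$, since $e_n\le1$.

*Choosing the window.* Let $\lambda=(H/N)^{1/3}$. Group the epochs by the value of $\lfloor\lambda^{-1}\sum_{i<n}\bar h_i\rfloor$, using one group if $H=0$. This gives at most $1+H/\lambda=\mathcal D$ intervals. Let $\tau_n$ be the distance from $n$ to the start of its interval, and put

$$\varepsilon_n=(1+\tau_n)^{-1/2}+\Lambda\lambda.$$

Then $\sum_{i\le\tau_n}\bar h_{n-i}\le\lambda$, and $\sum_n\varepsilon_n^2\le C\Lambda\mathcal D+2\Lambda^2N\lambda^2\le C\Lambda^2\mathcal D$. Apply (14) with $\min\{\tau,\tau_n\}$. ∎

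The failure event adds at most $1$ to each of $\mathbb E\sum_ne_n$ and $\mathbb E\sum_ne_n^2$.

### C.2 Bounds on the Linear System Residual

**Lemma C.3.** *Let each $u^n\in\mathcal X$ be determined by the history before epoch $n$, and put $w^n=x^n-u^n$. Then*

$$\mathbb E\sum_n\langle\nabla\bar F_n(x^n)-d^n,w^n\rangle\le C\,\mathbb E\Big[1+H+\mathrm{Path}(x)+\mathrm{Path}(u)+\sum_n\big(e_n+\sqrt{\bar h_n}\big)\|w^n\|\Big].$$

*The constant does not depend on $C_2$, provided $C_2\ge A+2$.*

*Proof.* Let $(\bar d_x^n,\bar d_y^n)$ be the average of $(\nabla_x,\nabla_y)\mathcal L_t(x^n,y^n,v^n)$ over epoch $n$. Let $\mathbb E_n$ denote expectation given the earlier epochs.

*Clipping is rare.* By Lemma B.2, inequality (9) applies to the centered sample vectors $Q_y\nabla_y\mathcal L_t$ with $b=4A\sqrt q$, and to their $x$-counterparts with $b=4A\sqrt p$. Take $\epsilon=1/2$ and $\epsilon=\sqrt{p/q}$, respectively. Since $m\ge C_0q\Lambda$, with conditional probability at least $1-T^{-2}$,

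$$\|\hat d_y^n-\bar d_y^n\|\le1,\qquad\|\hat d_x^n-\bar d_x^n\|\le2\sqrt{p/q}.$$

On this event $\|\hat d_x^n\|\le G$. Moreover $\bar d_y^n=Uv^n+b'$, with $\mu I\preceq U\preceq\ell I$ and $\|b'\|\le\ell$. Therefore

$$\|v^n-\hat d_y^n/\ell\|\le(1-\mu/\ell)R+2=R.$$

So neither clipping in S3 is active. The estimates are always bounded by $Ap+1\le CT$, and their bias is at most $1/T$. It follows that

$$\|\bar d_x^n-\mathbb E_nd^n\|\le C/T,\qquad\|\bar d_y^n-\ell\,\mathbb E_n(v^n-v^{n+1})\|\le C/T.\tag{15}$$

*Summation by parts.* Apply (1) at $(x^n,v^n)$ for each round $t$ of the epoch, and take the inner product with $w^n$. Replacing $y_t^*(x^n)$ by $y^n$ costs at most $C(e_n+\sqrt{\bar h_n})\|w^n\|$, because $\nabla\mathcal L_t$ is both bounded and Lipschitz. Lemma B.1 bounds the cost of replacing $J_t$ by $\bar J_n$. With $b_n=\bar J_n(x^n)w^n$, averaging over the epoch gives

$$\langle\nabla\bar F_n(x^n),w^n\rangle\le\langle\bar d_x^n,w^n\rangle+\langle\bar d_y^n,b_n\rangle+C\big(e_n+\sqrt{\bar h_n}\big)\|w^n\|+C\bar h_n.$$

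The vectors $w^n$ and $b_n$ are bounded and are determined before epoch $n$. By (15), in expectation we may replace $\bar d_x^n$ by $d^n$ and $\bar d_y^n$ by $\ell(v^n-v^{n+1})$, at a total cost of at most $C$. Finally,

$$\sum_n\langle v^n-v^{n+1},b_n\rangle\le C+R\sum_{n<N-1}\|b_{n+1}-b_n\|.$$

Lemma B.1 and the bounds on the Jacobians give

$$\|b_{n+1}-b_n\|\le C\big(\|x^{n+1}-x^n\|+\|u^{n+1}-u^n\|+\bar h_n+\sqrt{\bar h_n}\,\|w^n\|\big).$$

Summing proves the lemma. ∎

### C.3 Proof of Lemma 2.1

Let $\nu^n=\tilde c^n-c^n$. It is zero when $\tilde x^n\in\mathcal X$, and otherwise it is an outward unit normal at $x^n$. For $u\in\mathcal X$ we have $\langle\nu^n,x^n-u\rangle\ge0$. Also $\langle c^n+\nu^n,\tilde x^n-x^n\rangle\ge0$. Hence

$$\langle c^n,x^n-u\rangle\le\langle\tilde c^n,\tilde x^n-u\rangle,\qquad\|\tilde c^n\|\le2.\tag{16}$$

**The potential.** The function $\Phi$ is convex, and direct computation gives

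$$\|\nabla^2\Phi(S)\|\le\Phi(S),\qquad\Phi(S')\le e^{\|S'-S\|}\Phi(S),\qquad\langle\nabla\Phi(S),S\rangle\ge\Phi(S)-1/T.$$

By induction, $\|S_j^n\|\le2\theta2^{j/2}$. Thus $\|S_j^{n+1}-S_j^n\|\le4\theta2^{-j/2}\le1$. Write $\Phi_j^n=\Phi(S_j^n)$. Since $8e\theta^2\le1/2$, Taylor's formula gives

$$\Phi_j^{n+1}\le\Phi_j^n-2^{-j}\big(\tfrac12\Phi_j^n-\tfrac1T\big)-\theta2^{-j/2}\langle\tilde c^n,\nabla\Phi(S_j^n)\rangle.$$

Put $W_n=\sum_j2^{-j/2}\Phi_j^n$. Multiply by $2^{j/2}$, and sum over $j$ and over $n<k$, where $k\le N$:

$$\theta\sum_{n<k}\langle\tilde c^n,\tilde x^n\rangle+\sum_j2^{j/2}\Phi_j^k+\frac12\sum_{n<k}W_n\le\frac1T\sum_j2^{j/2}+\sum_j2^{-j/2}\le7.\tag{17}$$

**The discounted sums stay small.** By (16) with $u=0$, the first term of (17) is at least $-DT$. So $\Phi_j^k\le7+DT$, which gives

$$\|S_j^k\|\le r\qquad\text{for all }j\text{ and all }k\le N.\tag{18}$$

**Movement.** Fix $1\le i\le n<N$, and let $\Sigma=\sum_{k=n-i}^{n-1}\tilde c^k$. For every level $j$,

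$$S_j^n-S_j^{n-i}=-2^{-j}\sum_{k=n-i}^{n-1}S_j^k-\theta2^{-j/2}\Sigma.\tag{19}$$

First take the level with $i\le2^j<2i$. Then (18) gives $\theta\|\Sigma\|\le3r2^{j/2}\le5r\sqrt i$. Substituting this bound into (19) at an arbitrary level yields

$$\|S_j^n-S_j^{n-i}\|\le\min\big\{2r,\ ri2^{-j}+5r\sqrt{i2^{-j}}\big\}\le6r\sqrt{i2^{-j}}.$$

By convexity of $\Phi$, we have $\|\nabla^2\Phi\|\le\Phi_j^n+\Phi_j^{n-i}$ on the segment between these two points. The projection is nonexpansive, so

$$\|x^n-x^{n-i}\|\le6r\sqrt i\,(W_n+W_{n-i}).$$

Multiply by $i^{-3/2}$ and sum:

$$\sum_nM_n\le12r(1+\ln T)\sum_nW_n=\frac1{2\theta}\sum_nW_n.$$

Together with (17), this gives

$$\sum_n\langle\tilde c^n,\tilde x^n\rangle+\sum_nM_n\le7/\theta.\tag{20}$$

**The comparator.** Let $P=\mathrm{Path}(u)\le(N-1)D$. For every $j$, summation by parts and (18) give

$$-\theta2^{-j/2}\sum_n\langle\tilde c^n,u^n\rangle=\sum_n\langle S_j^{n+1}-S_j^n+2^{-j}S_j^n,u^n\rangle\le r(D+P+2^{-j}ND).$$

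Let $\tau=ND/(D+P)\in[1,N]$, and choose $j$ with $\tau\le2^j<2\tau$. Then

$$-\sum_n\langle\tilde c^n,u^n\rangle\le\frac{3r}\theta\sqrt{ND(D+P)}.$$

Add this to (20) and apply (16). ∎

### C.4 Proof of Theorems 2.6, 2.7 and 3.1

We prove the three bounds of Theorem 3.1 for both oracles. Taking $p=q=1$ gives the first-order theorems.

**Linearized and convex regret.** Take $u^n=u_{t_n}$. Replacing $u_t$ by $u^n$ throughout each epoch costs at most $CmP_T$ in total. We have

$$\mathrm{Path}(x)\le\sum_nM_n,\qquad\sum_n\varepsilon_n\le C\Lambda\sqrt{N\mathcal D},\qquad H+\sum_n\sqrt{\bar h_n}\le2\sqrt{N\mathcal D}.$$

Lemmas C.2 and C.3 therefore give

$$\mathbb E\sum_n\langle\nabla\bar F_n(x^n),w^n\rangle\le\mathbb E\Big[\sum_n\langle d^n,w^n\rangle+C'\sum_nM_n\Big]+C\big(P_T+\Lambda\sqrt{N\mathcal D}\big),$$

where $C'$ does not depend on $C_2$. Choose $C_2\ge C'$, so that $G\ge C'$. By Lemma 2.1, the bracket is at most $CG\Lambda^3\sqrt{N(1+P_T)}$ on every sample path.

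Multiply by $m$. We have $mP_T\le mG\sqrt{N(1+P_T)}=\tilde O(\sqrt{pT(1+P_T)})$. By (10),

$$m\sqrt{N\mathcal D}\le\sqrt{Tm\mathcal D}=\tilde O\big(\sqrt{qT}+T^{2/3}(qH)^{1/3}\big).$$

This proves the bound on the linearized regret. Convexity gives the bound on $\mathrm{Reg}_T(u)$.

**Strongly convex losses.** Take $u^n=u$. Nonexpansiveness of $\Pi$ gives

$$2\alpha_n\langle d^n,w^n\rangle\le\|w^n\|^2-\|w^{n+1}\|^2+\alpha_n^2G^2.$$

Hence $\sum_n\langle d^n,w^n\rangle\le\frac{\mu_F}4\sum_n\|w^n\|^2+CG^2\Lambda$.

Also $\mathrm{Path}(x)\le CG\Lambda$ and $\|x^n-x^{n-i}\|\le CGi/n$. The latter follows from the step sizes when $i\le n/2$, and from the diameter bound otherwise. Thus $M_n\le CG/\sqrt n$ for $n\ge1$, and Lemma C.2 gives

$$\mathbb E\sum_ne_n^2\le C(G^2\Lambda+\Lambda^2\mathcal D).$$

In Lemma C.3, use $C(e_n+\sqrt{\bar h_n})\|w^n\|\le\frac{\mu_F}4\|w^n\|^2+C(e_n^2+\bar h_n)$. Strong convexity supplies $-\frac{\mu_F}2\|w^n\|^2$, which cancels both quadratic terms. The regret is therefore at most $Cm(G^2\Lambda+\Lambda^2\mathcal D)$, and (10) gives the claim.

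**Nonconvex losses.** Write $\alpha=\alpha_n$ and $\bar F_N=\bar F_{N-1}$. Put $\nu_n=\sup_{\mathcal X}|\bar F_{n+1}-\bar F_n|$, so that $\sum_n\nu_n\le V$. Define

$$\phi_n=\min_{u\in\mathcal X}\big\{\bar F_n(u)+L\|u-x^n\|^2\big\},$$

and let $u^n$ be the minimizer. The objective is $L$-strongly convex. Its minimizer is therefore $2$-Lipschitz in $x^n$. The minimizer moves by at most $\sqrt{2\nu/L}$ if $\bar F_n$ is replaced by another $L$-smooth function within uniform distance $\nu$. Hence

$$\mathrm{Path}(x)+\mathrm{Path}(u)\le3\alpha GN+C\sqrt{NV}.$$

The optimality condition for $u^n$ and smoothness give $\langle\nabla\bar F_n(x^n),w^n\rangle\ge L\|w^n\|^2$. Testing the next minimum at $u^n$ gives

$$\phi_{n+1}\le\phi_n+\nu_n-2L\alpha\langle d^n,w^n\rangle+L\alpha^2G^2.$$

Since $\phi_0-\phi_N\le C+V$, we get $\sum_n\langle d^n,w^n\rangle\le C(1+V)/\alpha+\alpha G^2N$.

Apply Lemma C.2 with $\tau=\lfloor1/(\alpha G)\rfloor$. As $M_n(2\tau)\le3\alpha G\sqrt\tau$, it gives $\mathbb E\sum_ne_n^2\le C(\alpha GN+\Lambda^2\mathcal D)$. Lemma C.3 and Young's inequality now yield

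$$\mathbb E\sum_n\|w^n\|^2\le C\big(G\sqrt{N(1+V)}+\Lambda^2\mathcal D\big).$$

For a round $t$ of epoch $n$, let $u_t'$ minimize $F_t(u)+L\|u-x^n\|^2$ over $\mathcal X$. Then $u_t'=\Pi[x^n-\nabla F_t(u_t')/(2L)]$, so the projected gradient of $F_t$ at $x^n$ has norm at most $3L\|x^n-u_t'\|$. The stability bound above gives $\sum_t\|u_t'-u^n\|^2\le CmV$, where $n$ is the epoch of $t$. Therefore

$$\text{BL-Reg}_T\le Cm\Big(1+V+\mathbb E\sum_n\|w^n\|^2\Big).$$

Using $V\le N$ and (10) completes the proof. ∎

## D Proof of the Lower Bounds

**Lemma D.1.** *Let $\Theta\sim\mathcal N(0,\eta^2I/d)$ and $Z_t\sim\mathcal N(0,I/d)$ be independent vectors in $\mathbb R^d$. Suppose that in round $t$ the vector $\lambda_t\Theta+Z_t$, with known $|\lambda_t|\le1$, is observed through adaptively chosen linear measurements. At any time, the posterior of $\Theta$ is Gaussian with precision $d(\eta^{-2}I+W)$. Here $W\succeq0$, and $\operatorname{tr}W$ is at most the number of measurements made in rounds with $\lambda_t\ne0$.*

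*Proof.* Orthonormalize the measurement directions within each round. Each new direction $e$ is determined by the past. It returns $\lambda_t\langle e,\Theta\rangle$ plus fresh $\mathcal N(0,1/d)$ noise. Bayes' rule adds $d\lambda_t^2ee^\top$ to the precision. ∎

In the instances below, a value query is one measurement, and any other query is at most $d$ measurements. We also use the Gaussian concentration bound $\Pr(\|Z_t\|>2)\le e^{-d/2}$.

### D.1 Proof of Theorem 4.1(a)

We may assume $P\le T$. Split the rounds into at most $1+\lfloor P/2\rfloor$ blocks of length at most $\tau=\lceil T/(1+\lfloor P/2\rfloor)\rceil\le5T/(1+P)$. Put $\eta^2=\min\{1,p_1/(16K_0\tau)\}$.

Draw independent $\Theta_k\sim\mathcal N(0,\eta^2I/d_1)$ and $\xi_t\sim\mathcal N(0,I/d_1)$. In block $k$, set

$$f_t(x,y;\xi_t)=\langle\Theta_k+\xi_t,x\rangle,\qquad g_t=\tfrac12\|y\|^2,\qquad u_t=-\Theta_k/\|\Theta_k\|.$$

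Then $P_T\le P$ and $H_T=0$.

Within block $k$, Lemma D.1 gives $\operatorname{tr}W\le\tau K_0d_1/p_1\le d_1/(16\eta^2)$. Since $(I+\eta^2W)^{-1}\succeq I-\eta^2W$, the posterior covariance of $\Theta_k$ has trace at least $15\eta^2/16$. The posterior mean thus has second moment at most $\eta^2/16$, and so $\mathbb E\langle\Theta_k,x_t\rangle\ge-\eta/4$. Also $\mathbb E\|\Theta_k\|\ge\sqrt{2/\pi}\,\eta$. The expected regret is therefore at least $\eta T/2$.

Let $\mathcal B$ be the event that some $\|\xi_t\|>2$ or some $\|\Theta_k\|>2\eta$. Its probability is at most $2Te^{-d_1/2}\le1/64$. The realized regret has $L^2$ norm at most $2\eta T$, so $\mathcal B$ contributes at most $\eta T/4$ to its mean.

Condition on the complement of $\mathcal B$. The variables remain independent, each $\xi_t$ is bounded and centered, and the expected regret is at least $\eta T/4$. Some fixed choice of the $\Theta_k$ gives the required instance. ∎

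### D.2 Proof of Theorem 4.1(b)

**The instance.** Put $\eta=\delta/(2K_0)$ and $\tau=\lfloor q/(K_0\eta^2)\rfloor\ge q/(2K_0\eta^2)$. Draw independent knots $\Theta_k\sim\mathcal N(0,\eta^2I/d_2)$ for $0\le k\le\lceil T/\tau\rceil$. Let $y_t^\circ$ interpolate them linearly, with $y_{k\tau}^\circ=\Theta_k$. Independently, draw $\zeta_t\sim\mathcal N(0,I/d_2)$ and a uniform unit vector $u\in\mathbb R^{d_1}$.

Fix a smooth compactly supported function $\chi$ with $\chi(s)=s$ for $|s|\le1/4$. Fix a smooth function $\psi$ that equals $0$ on $[0,1/40]$ and $1$ on $[1/20,\infty)$. Define

$$g_t(x,y;\zeta_t)=\tfrac12\|y\|^2-\langle y_t^\circ+\zeta_t,y\rangle,$$

$$f_t(x,y)=-\eta\langle u,x\rangle+\eta^2\,\chi\Big(\frac{\langle u,x\rangle}\eta\Big)\,\psi\Big(\frac{\|y-y_t^\circ\|}\eta\Big).$$

The first two derivatives of $f_t$ are bounded by absolute constants. We have $y_t^*\equiv y_t^\circ$ and $F_t(x)=-\eta\langle u,x\rangle$. However, $f_t$ vanishes on the open set

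$$\mathcal U_t=\big\{(x,y):|\langle u,x\rangle|<\eta/4,\ \|y-y_t^\circ\|>\eta/20\big\}.$$

**The queries stay in $\mathcal U_t$.** Simulate the algorithm with $f_t$ replaced by $0$. This run is independent of $u$, and all its points have $\|x\|\le2$. By concentration on the sphere, the probability that some query or decision has $|\langle u,x\rangle|\ge\eta/4$ is at most $2(K_0+1)Te^{-d_1\eta^2/128}$.

Now consider a simulated query $(x,y)$ in round $t$. Some knot $\Theta_k$ has weight at least $1/2$ in $y_t^\circ$. Condition on the other knots, the algorithm's randomness and all earlier answers. The knot $\Theta_k$ affects fewer than $2\tau$ rounds, so Lemma D.1 gives

$$\operatorname{tr}W\le2\tau K_0d_2/q\le2d_2/\eta^2.$$

The eigenvalues of its posterior precision thus have mean at most $3d_2/\eta^2$. By the AM–GM inequality, its posterior density is at most $(3d_2/(2\pi\eta^2))^{d_2/2}$.

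The event $\|y-y_t^\circ\|\le\eta/20$ confines $\Theta_k$ to a ball of radius $\eta/10$. That ball has volume at most $(2\pi e\eta^2/(100d_2))^{d_2/2}$. The event therefore has probability at most $(3e/100)^{d_2/2}\le e^{-d_2}$.

Let $\mathcal B$ be the event that some $\|\zeta_t\|>2$ or some $\|\Theta_k\|>2\eta$. Its probability is at most $(2T+1)e^{-d_2/2}$. Under the dimension conditions, all the exceptional events together have probability at most $1/2$. Outside them, every simulated query lies in $\mathcal U_t$. By induction the true run then equals the simulated run, and $\langle u,x_t\rangle<\eta/4$ for all $t$.

**The regret.** Condition on the complement of $\mathcal B$. The variables remain independent, the noise is bounded and centered, and

$$h_t\le4\eta/\tau\le8K_0\eta^3/q\le H/T.$$

We can fix $u$ and the knots so that, with probability at least $1/2$, $\langle u,x_t\rangle<\eta/4$ for all $t$. The difference $F_t(x_t)-F_t(u)$ is always nonnegative, and on this event it is at least $3\eta/4$. The static regret is thus at least $3\eta T/8$.

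For the second instance, add $\frac12\|x\|^2$ to $f_t$ in both the true and the simulated run. Then $F_t(x)=\frac12\|x-\eta u\|^2-\eta^2/2$, and its projected gradient is $x-\eta u$. The same argument gives $\|x_t-\eta u\|\ge3\eta/4$ for all $t$, with probability at least $1/2$. Both the static and the local regret are therefore at least $9\eta^2T/64$. ∎
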